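\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Oc{\mathcal{O}}
\def\eps{\varepsilon}
\def\tr{\mathrm{tr}}
\def\step#1{\medskip\noindent{\bf #1}}

\begin{document}

\title{Coupled Systems of Variational Inequalities with Free Loops:\\ Continuity, Uniqueness and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We remove the no-free-loop condition from the viscosity theory of switching systems with a different, possibly degenerate, diffusion operator on each line. The switching costs depend on the state and may have either sign. We assume that the data are Lipschitz, that the driver is quasi-monotone and convex in the gradient, and that each cost is $C^2$ near the points where it belongs to a loop of zero cost. If the associated constrained BSDE with jumps has solutions of polynomial growth, then its minimal solution is given by a continuous function. This function is the unique viscosity solution of the system, once the system is completed by a condition on the free loops. For costs with bounded second derivatives, the solvability assumption holds if and only if no loop has negative cost. The regularity assumption is sharp: continuity can fail for signed costs of class $C^{1,1}$. It can also fail for nonnegative Lipschitz costs.
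\end{abstract}

\noindent{\bf MSC Classification (2020):} 93E20, 60H30, 49L25, 35K85.

\section{Introduction}

Backward SDEs with constrained jumps give Feynman--Kac formulas for problems in which the volatility is controlled. Following Bouchard (2009) and Kharroubi et al.\ (2010), Elie and Kharroubi (2010) represent a whole system of variational inequalities by one scalar BSDE. Kharroubi and Pham (2015) show that a BSDE of the same type, with all costs equal to zero, represents a Hamilton--Jacobi--Bellman (HJB) equation. For switching constraints, the uniqueness theorem of the first paper requires every loop of switches to have a positive cost. In the second paper every loop is free. We treat the intermediate situation, where some loops are free at some points.

Let $\Ic=\{1,\dots,m\}$ and consider the system
\begin{equation}\label{SVI}
\min\Big\{-\Lc^i v_i-f_i(x,v,\sigma_i^\top D_xv_i),\ \min_{j\ne i}\,[v_i-v_j+c_{ij}(x)]\Big\}=0
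\quad\text{on }[0,T)\times\R^d,\ i\in\Ic,
\end{equation}
where $v=(v_j)_{j\in\Ic}$ and
\[
\Lc^i\varphi:=\partial_t\varphi+b_i(x)\cdot D_x\varphi+\tfrac12\tr\big(\sigma_i^\top(x)\,D_x^2\varphi\,\sigma_i(x)\big).
\]
A loop $i_0\to i_1\to\dots\to i_0$ is \emph{free} at $x$ if its costs add up to zero at $x$. For instance, if $c_{12}$ is an ask price and $-c_{21}$ a bid price, the loop $1\to2\to1$ is free wherever the spread closes. Free loops destroy uniqueness for \eqref{SVI}. If $c\equiv0$ and $f$ does not depend on $v$, then $v+(T-t)$ is a solution whenever $v$ is.

For this reason the comparison theorems for switching systems exclude free loops. See Ishii and Koike (1991a), Hamad\`ene and Morlais (2013), Lundstr\"om et al.\ (2014) and Bayraktar et al.\ (2016). In Bouchard (2009) and Elie and Kharroubi (2010) they are excluded by the existence of a strict supersolution. The closest result that we know of is due to Aleksanyan (2016). For two regimes, with the Laplacian on both lines, she allows free loops and singles out the minimal solution by a third equation.

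Our equation is the following. For a path $\pi$ from $i$ to $j$, let $c_\pi$ be the sum of the costs along $\pi$. Call $\pi$ \emph{reversible} at $x$ if it is trivial or is part of a loop that is free at $x$. Along such a path, the constraint $v_i-v_j+c_\pi\ge0$ is automatically saturated, so its saturation carries no information. We replace it by the equation of the regime in which the path ends:
\begin{equation}\label{LOOP}
\min\Big\{\min_{\substack{\pi:i\to j\\ \text{reversible}}}\big[-\Lc^j(v_i+c_\pi)-f_j\big(x,v,\sigma_j^\top D_x(v_i+c_\pi)\big)\big],\
\min_{\substack{\pi:i\to j\\ \text{irreversible}}}[v_i-v_j+c_\pi]\Big\}\le0 .
\end{equation}
The minima run over all simple paths starting from $i$.

We assume that the data are Lipschitz and that $f_i$ is nondecreasing in $v_j$, $j\neq i$, and convex in the gradient. No ellipticity is required. We prove the following.
\begin{itemize}
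\setlength\itemsep{1pt}
\item If each cost is $C^2$ near the points where it lies on a free loop, a comparison principle holds between subsolutions of \eqref{LOOP} satisfying the constraints and supersolutions of \eqref{SVI} (Theorem \ref{ThmComp}). The set where a given loop is free can be any closed set.
\item If, in addition, the constrained BSDE has solutions of polynomial growth, then its value function is continuous and is the unique solution of \eqref{SVI}--\eqref{LOOP} with polynomial growth and the natural terminal value (Theorem \ref{ThmMain}).
\item For semiconcave costs, this solvability assumption holds if and only if no loop has negative cost (Theorem \ref{ThmExist}).
\item Continuity can fail for signed $C^{1,1}$ costs and for nonnegative Lipschitz costs (Section \ref{SecEx}).
\item Within a class of costs with bounded second derivatives and no negative loop, the solution is stable under $C^2$ perturbations of the costs. For such costs, and for drivers depending only on $(i,x)$, the natural Markov chain scheme converges (Theorem \ref{ThmNum}).
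\end{itemize}
We consider only constraints of switching type, and not the gradient-dependent constraints also allowed by Elie and Kharroubi (2010).

The main difficulty is continuity. Penalization gives only lower semicontinuity, and regularity is hard to read off a constrained BSDE, see Section 2.4 of Fuhrman (2025). Near a free loop, good strategies may switch arbitrarily often, so one strategy cannot be used from two nearby points. Heuristically, imitating a mixture of diffusions with accuracy $\eps$ takes $\eps^{-2}$ loops, and each loop costs $\eps^2$ at distance $\eps$ from the set where it is free. The total error is then of order one. We show that this error comes only from the noise transversal to that set, and we absorb it by an induction on the number of reversible switches.

Several tools are borrowed. Induction over strata comes from Bressan and Hong (2007) and Barles and Chasseigne (2024). Supersolutions that are strict off a critical set come from weak KAM theory, see Fathi and Siconolfi (2004). We also use Ilmanen's insertion lemma, see Fathi and Zavidovique (2010), and the regularization of supersolutions in Ishii (1995) and Krylov (2000).

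Section 2 presents the BSDE and the existence criterion. Section 3 contains the comparison principle and the counterexamples. Section 4 deals with approximation.

\paragraph{Notation.}
Points of $\R^{1+d}$ are written $\xi=(t,x)$ or $\zeta=(s,y)$. Given a symmetric matrix $G$, a function $\varphi$ is \emph{$G$-semiconcave} if $\varphi(x)-\frac12Gx\cdot x$ is concave, and \emph{semiconcave} if this holds for some $G$. Test functions are $C^2$, and touching is meant locally. We write lsc and usc for lower and upper semicontinuous. Standard facts on viscosity solutions are taken from Crandall et al.\ (1992). The data do not depend on time, so statements about the value function on $(0,T]$ extend to $[0,T]$ by enlarging the horizon.

\section{Constrained BSDEs with jumps and free loops}

\subsection{The minimal solution and its penalization}

The following assumption is in force throughout the paper.

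\medskip\noindent{\bf (H0)} The functions $b_i,\sigma_i,g_i,c_{ij}$ on $\R^d$ and $f_i$ on $\R^d\times\R^m\times\R^d$ are Lipschitz, and $c_{ii}=0$. The function $f_i(x,y,z)$ is nondecreasing in $y_j$ for $j\ne i$, and convex in $z$.

\medskip
Let $W$ be a $d$-dimensional Brownian motion. Let $\mu$ be an independent Poisson measure on $\R_+\times\Ic$ in which the mark $j$ has intensity $\lambda_j>0$. Starting from $(i,x)$ at time $t$, the process $I$ jumps to the marks of $\mu$, and $dX_s=b_{I_s}(X_s)ds+\sigma_{I_s}(X_s)dW_s$. The constrained BSDE is
\begin{equation}\label{BSDE}
\begin{gathered}
Y_s=g_{I_T}(X_T)+\int_s^T\! f_{I_r}(X_r,Y_r+U_r,Z_r)dr+K_T-K_s-\int_s^T\! Z_r\cdot dW_r-\int_s^T\!\!\int_\Ic U_r(j)\mu(dr,dj),\\
U_s(j)\le c_{I_{s-}j}(X_s),\qquad j\in\Ic,\quad t\le s\le T.
\end{gathered}
\end{equation}
Here $(Y,Z,U,K)$ belongs to the usual square integrable spaces and $K$ is nondecreasing. The entry of index $I_r$ in the vector $Y_r+U_r$ is understood to be $Y_r$. The solvability assumption is the following.

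\medskip\noindent{\bf (H1)} There are constants $C,q$ such that, for each $(t,i,x)$, equation \eqref{BSDE} has a solution with $Y_t\le C(1+|x|^q)$.

\medskip
The penalized BSDE is obtained by dropping the constraint and replacing $dK_r$ by
\[
n\sum_j\lambda_j\big(U_r(j)-c_{I_{r-}j}(X_r)\big)^+dr.
\]
Let $v^n_i(t,x)$ be its initial value. We recall the following facts from Barles et al.\ (1997), Pardoux et al.\ (1997) and Elie and Kharroubi (2010, 2014); the comparison theorem for BSDEs is used in the form given by Quenez and Sulem (2013). The functions $v^n$, $n\ge0$, are continuous, have polynomial growth and are nondecreasing in $n$. They are viscosity solutions of
\begin{equation}\label{PEN}
-\Lc^iv^n_i-f_i(x,v^n,\sigma_i^\top D_xv^n_i)=n\sum_j\lambda_j(v^n_j-v^n_i-c_{ij})^+,\qquad v^n(T,\cdot)=g.
\end{equation}
Under (H1), the limit $v:=\lim_nv^n$ has polynomial growth. Moreover \eqref{BSDE} has a minimal solution, which satisfies $Y_s=v_{I_s}(s,X_s)$ for $s<T$.

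\begin{Definition}
An $\R^m$-valued function $w$ is \emph{admissible} if $w_j-w_i\le c_{ij}$ for all $i,j$. A \emph{supersolution} is an admissible lsc function $w$ such that, whenever $\varphi$ touches $w_i$ from below at $\xi\in(0,T)\times\R^d$,
\[
-\Lc^i\varphi(\xi)-f_i\big(x,w(\xi),\sigma_i^\top D_x\varphi(\xi)\big)\ge0 .
\]
\end{Definition}

This is the usual notion of supersolution of \eqref{SVI}.

\begin{Lemma}\label{LemSuper}
Under {\rm(H1)}, the function $v$ is a supersolution on $(0,T)\times\R^d$.
\end{Lemma}

\begin{proof}
As an increasing limit of continuous functions, $v$ is lsc. Let $\varphi$ touch $v_i$ strictly from below at $\xi$. There are local minimum points $\xi_n\to\xi$ of $v^n_i-\varphi$ with $v^n_i(\xi_n)\to v_i(\xi)$, and $\liminf v^n_j(\xi_n)\ge v_j(\xi)$ for all $j$. Write the supersolution inequality for \eqref{PEN} at $\xi_n$. The right side is nonnegative, which gives the differential inequality by monotonicity of $f_i$. The left side is bounded, which gives $v_j(\xi)\le v_i(\xi)+c_{ij}(x)$.

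For an arbitrary $\xi$, apply the last inequality at a minimum point $\zeta_\eps$ of $v_i+|\cdot-\xi|^2/\eps$ on a small ball around $\xi$. We have $\zeta_\eps\to\xi$ and $v_i(\zeta_\eps)\le v_i(\xi)$. Since $v_j$ is lsc, $v$ is admissible at $\xi$.
\end{proof}

\subsection{Loops and existence of a solution}

A \emph{path} $\pi:i\to j$ of length $r\ge0$ is a sequence $i=i_0,\dots,i_r=j$ in which consecutive terms differ. Its cost is $c_\pi:=\sum_{l=1}^rc_{i_{l-1}i_l}$. It is \emph{simple} if all its terms differ, and it is a \emph{loop} if $r\ge2$ and $i=j$. Consider the condition
\begin{equation}\label{NN}
c_\gamma(x)\ge0\quad\text{for every loop $\gamma$ and every }x\in\R^d.
\end{equation}
Under \eqref{NN}, the minimum $d_{ij}:=\min_{\pi:i\to j}c_\pi$ is attained at a simple path. We have $d_{ii}=0$ and $d_{ij}\le d_{ik}+d_{kj}$. Admissibility is equivalent to $w_j-w_i\le d_{ij}$ for all $i,j$.

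The next lemma is a version of Ilmanen's lemma for several functions.

\begin{Lemma}\label{LemIns}
Let $k\in J\subset\Ic$ and $G\ge0$. Let $(e_{ij})_{i,j\in J}$ be $G$-semiconcave functions on $\R^d$ with $e_{ii}=0$ and $e_{ij}\le e_{il}+e_{lj}$. Then there are functions $(q_j)_{j\in J}$ such that $q_k=0$, $q_j-q_i\le e_{ij}$, and $\pm q_j$ are $mG$-semiconcave. In particular $q_j\in C^{1,1}$.
\end{Lemma}

\begin{proof}
First let $\underline q\le\overline q$, where $-\underline q$ and $\overline q$ are $S$-semiconcave. Put $Q(x)=\frac12Sx\cdot x$ and let $h$ be the convex envelope of $\overline q+Q$. Since $\underline q+Q$ is convex, $\underline q\le h-Q\le\overline q$. The second differences of $\overline q+Q$ with increment $\nu$ are at most $2S\nu\cdot\nu$. Translating by $\pm\nu$ the convex combinations which define $h$ gives the same bound for $h$. Hence $\pm(h-Q)$ are $S$-semiconcave.

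Now order $J$ starting from $k$, and put $q_k=0$. Using the previous construction, insert $q_j$ successively between $\max_{i<j}(q_i-e_{ji})$ and $\min_{l<j}(q_l+e_{lj})$. These two functions are ordered because $q_i-q_l\le e_{li}\le e_{lj}+e_{ji}$. The semiconcavity matrix increases by $G$ at each step.
\end{proof}

\begin{Theorem}\label{ThmExist}
Assumption {\rm(H1)} implies \eqref{NN}. Conversely, \eqref{NN} implies {\rm(H1)} if the costs are semiconcave, or if they are nonnegative.
\end{Theorem}

\begin{proof}
For the first claim, sum the inequalities $v_j-v_i\le c_{ij}$ along a loop.

For the converse, take $q=0$ if the costs are nonnegative. Otherwise apply Lemma \ref{LemIns} to the semiconcave functions $d_{ij}$. The function
\[
w_i(t,x):=q_i(x)+Ae^{\rho(T-t)}(1+|x|^2)
\]
is admissible, and $w(T,\cdot)\ge g$ for $A\ge1$ large. Mollifying $q_i$ in It\^o's formula shows that $q_i(X)$ is an It\^o process. Its Brownian integrand is $\sigma_I^\top Dq_i(X)$, and its drift is bounded by $C(1+|X|^2)$. Set
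\[
Y_s=w_{I_s}(s,X_s)\ \ (s<T),\qquad Y_T=g_{I_T}(X_T),
\]
with $Z_s=\sigma_{I_{s-}}^\top D_xw_{I_{s-}}(s,X_s)$ and $U_s(j)=(w_j-w_{I_{s-}})(s,X_s)$. Define $K$ by \eqref{BSDE}. Before $T$, its density is at least $A(\rho-C)e^{\rho(T-s)}(1+|X_s|^2)$, and its jump at $T$ is nonnegative. For $\rho$ large we obtain (H1).
\end{proof}

Under (H1), we redefine $v$ at time $T$ by
\[
v_i(T,\cdot):=\hat g_i:=\max_j(g_j-d_{ij}).
\]
The function $\hat g$ is admissible. For $t<T$ we have
\begin{equation}\label{LOW}
v_i\ge\max_j(v^0_j-d_{ij}),
\end{equation}
so $v$ remains lsc up to time $T$.

\begin{Remark}\label{RemSwitch}
Suppose that (H1) holds and $f_i=f_i(x)$. Let $V^N$ be the supremum of
\[
\E\Big[g_{I_T}(X_T)+\int_t^Tf_{I_s}(X_s)ds-\text{switching costs}\Big]
\]
when a controller chooses $I$ and may switch at most $N$ times. Then $v=\sup_NV^N$, so $v$ is the value of the switching problem.

Indeed, $V^N_i$ solves the scalar obstacle problem with obstacle $\max_{j\ne i}(V^{N-1}_j-c_{ij})$. The comparison principle for that problem gives $V^N\le v$ by induction. Conversely, $\sup_NV^N$ is a supersolution, hence a supersolution of \eqref{PEN}. It dominates $v^n$ by the standard comparison principle for weakly coupled monotone systems, see Ishii and Koike (1991b) and Pardoux et al.\ (1997).
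\end{Remark}

\section{Link with the completed system of variational inequalities}

We assume \eqref{NN} throughout this section.

\subsection{Viscosity properties of the constrained BSDE}

A path $\pi:i\to j$ is \emph{reversible} at $x$ if $c_\pi(x)+d_{ji}(x)=0$. By the triangle inequality, this holds if and only if every edge of $\pi$ is reversible at $x$. In particular, a loop is free if and only if all its edges are reversible. Let $R(x)$ be the set of edges $(i,j)$, $i\ne j$, which are reversible at $x$. By continuity,
\begin{equation}\label{USC}
R(x')\subset R(x)\quad\text{for $x'$ close to }x.
\end{equation}
Our regularity assumption is the following. It is void when there is no free loop.

\medskip\noindent{\bf (H2)} If $(i,j)\in R(x)$, then $c_{ij}$ is $C^2$ in a neighborhood of $x$.

\medskip
Given an admissible $u$, a path $\pi:k\to j$ is \emph{tight} at $\xi$ if $u_j(\xi)-u_k(\xi)=c_\pi(x)$. Reversible paths are always tight. We can now give the precise meaning of \eqref{LOOP}.

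\begin{Definition}\label{DefSub}
A \emph{subsolution} is an admissible usc function $u$ with the following property. Whenever $\varphi$ touches $u_k$ from above at $\xi\in(0,T)\times\R^d$, there is a simple path $\pi:k\to j$, tight at $\xi$, which either is irreversible at $x$ or satisfies
\begin{equation}\label{SUB}
-\Lc^j(\varphi+c_\pi)(\xi)-f_j\big(x,u(\xi),\sigma_j^\top D_x(\varphi+c_\pi)(\xi)\big)\le0.
\end{equation}
A \emph{solution} of \eqref{SVI}--\eqref{LOOP} is a continuous function which is both a subsolution and a supersolution.
\end{Definition}

If $R(x)$ is empty, this is the usual subsolution property for \eqref{SVI}. If $c\equiv0$, all the components coincide, and a solution is a viscosity solution of the HJB equation $\min_j[-\Lc^jv-f_j]=0$.

The next lemma removes the irregular costs locally.

\begin{Lemma}\label{LemLoc}
Assume {\rm(H2)} and fix $x_0$. For each small $\eps>0$, there are $C^2$ costs $c'$ on a neighborhood of $x_0$ which satisfy \eqref{NN} and $c'\le c$ there, and whose minimal path costs $d'$ satisfy
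\[
d_{ij}-2m\eps\le d'_{ij}\le d_{ij},\qquad d'_{ij}+d'_{ji}\ge\tfrac12(d_{ij}+d_{ji}).
\]
\end{Lemma}

\begin{proof}
For $i\ne j$, let $c'_{ij}=c_{ij}$ if $(i,j)\in R(x_0)$, and $c'_{ij}=c_{ij}(x_0)-\eps$ otherwise. Near $x_0$ we have $c-2\eps\le c'\le c$. Let $\gamma$ be a loop of length at most $2m$. Either all its edges lie in $R(x_0)$, and then $c'_\gamma=c_\gamma$, or $c_\gamma(x_0)>0$. In both cases $c'_\gamma\ge c_\gamma/2$ near $x_0$ if $\eps$ is small. The claims follow.
\end{proof}

\begin{Proposition}\label{PropSub}
Assume {\rm(H1)--(H2)} and let $u$ be the usc envelope of $v$.
\begin{itemize}
\item[\rm(i)] If $\varphi$ touches $u_k$ from above at $\xi\in(0,T)\times\R^d$, there is a simple tight path $\pi:k\to j$ such that \eqref{SUB} holds provided $c_\pi$ is $C^2$ near $x$. In particular, $u$ is a subsolution.
\item[\rm(ii)] $u(T,\cdot)\le\hat g$.
\end{itemize}
\end{Proposition}

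\begin{proof}
(i) The function $u$ is admissible because $v$ is. We may assume that the contact is strict. Put $\Psi_n:=\max_j(v^n_j-d_{kj})$, so that $v^n_k\le\Psi_n\le v_k$. Along a subsequence, $\Psi_n-\varphi$ has local maxima at points $\xi_n\to\xi$, with $\Psi_n(\xi_n)\to u_k(\xi)$. After a further extraction, there is a fixed simple path $\pi:k\to j$ such that
\[
c_\pi(x_n)=d_{kj}(x_n),\qquad \Psi_n(\xi_n)=v^n_j(\xi_n)-c_\pi(x_n).
\]
Then $v^n_j(\xi_n)\to u_k(\xi)+c_\pi(x)\ge u_j(\xi)$. On the other hand, $\limsup v^n_l(\xi_n)\le u_l(\xi)$ for all $l$. Hence $\pi$ is tight and $v^n_j(\xi_n)\to u_j(\xi)$.

At $\xi_n$ we have $v^n_l-v^n_j\le d_{kl}-d_{kj}\le c_{jl}$ for all $l$. So the penalty term on line $j$ of \eqref{PEN} vanishes there. Moreover $v^n_j-c_\pi-\varphi$ has a local maximum at $\xi_n$. If $c_\pi$ is $C^2$ near $x$, we use $\varphi+c_\pi$ as a test function in \eqref{PEN}. Letting $n\to\infty$ gives \eqref{SUB}.

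(ii) Fix $k$, $x_0$ and a small $\eps$, and take $c'$ from Lemma \ref{LemLoc}. On a small closed ball $B$ around $x_0$ we have $g_j-d'_{kj}\le\hat g_k(x_0)+3m\eps$ for all $j$. Let
\[
\varphi:=\hat g_k(x_0)+3m\eps+A|x-x_0|^2+A'(T-t),\qquad \Psi'_n:=\max_j(v^n_j-d'_{kj}).
\]
The functions $v^n$ are uniformly bounded on the cylinder $[T/2,T]\times B$. Choose $A$, and then $A'$, large and independent of $n$. Then $\Psi'_n\le\varphi$ on the boundary of the cylinder, and
\[
-\Lc^j(\varphi+c'_\pi)-f_j\big(x,v^n,\sigma_j^\top D_x(\varphi+c'_\pi)\big)>0
\]
inside it, for all $j$ and all simple $\pi$. Since $c'\le c$, the argument of (i) shows that $\Psi'_n-\varphi$ has no interior maximum. Thus $v^n_k\le\varphi$ on the cylinder, and $u_k(T,x_0)\le\hat g_k(x_0)+3m\eps$.
\end{proof}

\subsection{A comparison argument}

Here are our main results.

\begin{Theorem}\label{ThmComp}
Assume {\rm(H0)}, \eqref{NN} and {\rm(H2)}. Let $u$ be a subsolution and $w$ a supersolution. Suppose that they are respectively usc and lsc on $(0,T]\times\R^d$, and have polynomial growth. If $u(T,\cdot)\le w(T,\cdot)$, then $u\le w$.
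\end{Theorem}

\begin{Theorem}\label{ThmMain}
Assume {\rm(H0)}, {\rm(H1)} and {\rm(H2)}. Then $v$ is continuous on $[0,T]\times\R^d$. It is the unique solution of \eqref{SVI}--\eqref{LOOP} with polynomial growth and terminal value $\hat g$. Moreover $v^n\to v$ locally uniformly on $[0,T)\times\R^d$.
\end{Theorem}

By Theorem \ref{ThmExist}, for $C^2$ costs with bounded second derivatives, assumptions (H1) and (H2) reduce to the necessary condition \eqref{NN}.

Both theorems rest on a local statement. Let $L\ge0$, let $F_j(x,z)$ be Lipschitz and convex in $z$, and put
\[
\Ac^j\varphi:=-\Lc^j\varphi+L\varphi-F_j(x,\sigma_j^\top D_x\varphi).
\]
Let $u$ be a bounded, admissible, usc function on an open set $\Oc$. Suppose that it satisfies Definition \ref{DefSub} in $\Oc$, with \eqref{SUB} replaced by $\Ac^j(\varphi+c_\pi)(\xi)\le0$.

A \emph{barrier} at $\xi_0\in\Oc$ is a bounded, admissible, lsc function $w$ on a neighborhood of $\xi_0$ such that
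\begin{itemize}
\setlength\itemsep{0pt}
\item $u\le w$, and $u_k(\xi_0)=w_k(\xi_0)$ for some $k$;
\item $\Ac^jw_j\ge\beta$ in the viscosity sense for all $j$, with some constant $\beta>0$.
\end{itemize}

\begin{Proposition}\label{PropLocal}
Under {\rm(H2)}, there is no barrier at any point of $\Oc$.
\end{Proposition}

\begin{proof}
Suppose that barriers exist. Among the points which have one, choose $\xi_0=(t_0,x_0)$ such that $R(x_0)$ has the smallest cardinality. Let $w$ be a barrier at $\xi_0$ with constant $\beta$, defined on a closed ball $B$ centered at $\xi_0$. We shall shrink $B$ several times.

\step{Step 0. Perturbation of a barrier.}
For small $\alpha>0$, the function $w^\alpha:=w+\alpha|\xi-\xi_0|^2$ satisfies the differential inequalities with constant $3\beta/4$. Let $w'$ be an admissible lsc function which satisfies them with constant $\beta/2$, and suppose that $|w'_i-w_i^\alpha|\le s$ on $B$ for all $i$.

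The maximum $\bar s$ of $\max_i(u_i-w'_i)$ over $B$ lies in $[-s,s]$. It is attained at a point $\xi_1$ with $\alpha|\xi_1-\xi_0|^2\le2s$. If $s$ is small, $w'+\bar s$ is therefore a barrier at $\xi_1$. By \eqref{USC} and the choice of $\xi_0$, we then have
\begin{equation}\label{SAME}
R(x_1)=R(x_0).
\end{equation}

\step{Step 1. The constraints are made strict off the free loops.}
Take $d'$ from Lemma \ref{LemLoc} and put $z_j:=\frac1m\sum_kd'_{kj}$. We have $d'_{kj}-d'_{ki}\le d'_{ij}$ for all $k$, and this difference equals $-d'_{ji}$ for $k=j$. Hence
\[
z_j-z_i\le d_{ij}-\frac1{2m}(d_{ij}+d_{ji}).
\]
Let $w':=(1-\theta)w^\alpha+\theta z$. Each $z_j$ is a minimum of finitely many $C^2$ functions. Suppose that $\varphi$ touches $w'_j$ from below, and let $\psi$ be one of these functions which equals $z_j$ at the contact point. Then $(\varphi-\theta\psi)/(1-\theta)$ touches $w^\alpha_j$ from below. Since $\Ac^j$ is concave, we get $\Ac^jw'_j\ge3\beta/4-O(\theta)$.

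So Step 0 applies for small $\theta>0$. By \eqref{SAME}, the new point also has minimal cardinality. We rename the new point, barrier and constant as $\xi_0$, $w$ and $\beta$. With $\vartheta:=\theta/(2m)$, we now have
\begin{equation}\label{SLACK}
w_j-w_i\le(1-\vartheta)d_{ij}-\vartheta d_{ji}\quad\text{on }B.
\end{equation}

From now on, $C$ denotes constants which depend only on $m$, $d$, $\vartheta$ and $\max_j|\sigma_j(x_0)|$. We introduce two parameters $M,\eta>0$, to be chosen at the end. It is essential that $C$ does not depend on them.

\step{Step 2. The barrier is bent in the transversal directions.}
Let $\Gamma$ be the finite set of loops of length at most $3m$ which are free at $x_0$. For $\gamma\in\Gamma$, the function $c_\gamma$ is nonnegative and $C^2$ near $x_0$, and vanishes at $x_0$. Thus $Dc_\gamma(x_0)=0$ and $D^2c_\gamma(x_0)\ge0$. Put
\[
H:=\sum_{\gamma\in\Gamma}D^2c_\gamma(x_0),\qquad Q(x):=H(x-x_0)\cdot(x-x_0),\qquad h_j:=\tr(\sigma_j^\top H\sigma_j)(x_0)\ge0.
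\]
For $r>0$, the function $\Theta_r:=Mr\big(\sqrt{r^2+Q}-r\big)$ is smooth and convex, and $0\le\Theta_r\le MQ/2$. Both $\Theta_r$ and $D\Theta_r$ tend to $0$ uniformly on $B$ as $r\to0$.

Fix $\alpha$ so small that $3\alpha$ is allowed in Step 0. By convexity of $\Theta_r$, Step 0 applies to $w'=w^\alpha-\Theta_r$ for small $r$. It gives maximum points $\xi_r\to\xi_0$. The maximum is nonnegative, as one sees by evaluating at $\xi_0$. Since $u\le w$, it follows that
\begin{equation}\label{CONE}
\alpha|\xi_r-\xi_0|^2\le\Theta_r(x_r)\le\tfrac M2Q(x_r).
\end{equation}
By \eqref{SAME}, every loop of $\Gamma$ is free at $x_r$. Taylor's formula for $\sum_{\gamma\in\Gamma}c_\gamma$ then gives $Q(x_r)=o(|x_r-x_0|^2)$. Together with \eqref{CONE}, this forces $\xi_r=\xi_0$ for small $r$.

For such an $r$ we get $u\le w^\alpha-\Theta_r$ on $B$. Since $\Theta_r=MQ/2+O(|x-x_0|^4)$, the function $w^\sharp:=w^{3\alpha}-MQ/2$ satisfies, on a smaller ball $B$,
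\begin{equation}\label{BENT}
u\le w^\sharp-\alpha|\xi-\xi_0|^2,\qquad \Ac^jw^\sharp_j\ge\frac\beta2+\frac M2h_j .
\end{equation}
It also satisfies \eqref{SLACK}, and it agrees with $w$ at $\xi_0$.

\step{Step 3. Reduction to nonnegative costs.}
Choose $k_0$ with $u_{k_0}(\xi_0)=w_{k_0}(\xi_0)$ and let
\[
J:=\{j:(d_{k_0j}+d_{jk_0})(x_0)=0\},\qquad G:=H+\eta\,\mathrm{Id},\qquad |x|_G^2:=Gx\cdot x .
\]
For $j\in J$, fix simple paths $\pi_j^+:k_0\to j$ and $\pi^-_j:j\to k_0$ which are reversible at $x_0$, and put $p_j:=c_{\pi_j^+}$. Let $i,j\in J$, and let $\pi:i\to j$ be simple and reversible at $x_0$. Define
\[
e_\pi:=c_\pi+p_i-p_j=c_{\pi_i^+\pi\pi_j^-}-c_{\pi_j^+\pi_j^-}.
\]
Each concatenation on the right is trivial or belongs to $\Gamma$. Therefore
\begin{equation}\label{EPI}
e_\pi(x_0)=0,\qquad De_\pi(x_0)=0,\qquad -G\le D^2e_\pi\le G\quad\text{near }x_0.
\end{equation}
These paths $\pi$ are exactly the cheapest simple paths from $i$ to $j$ at $x_0$. Hence $d_{ij}+p_i-p_j=\min_\pi e_\pi$ near $x_0$.

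Let $\chi(x)=\chi_0(|x-x_0|_G/r_0)$, where $\chi_0\ge0$ is a fixed smooth cutoff equal to $1$ near $0$, and $r_0$ is small. By \eqref{EPI}, each $\chi e_\pi$ is $CG$-semiconcave on $\R^d$. So Lemma \ref{LemIns} applies to $e_{ij}:=\chi\,(d_{ij}+p_i-p_j)$, with $k=k_0$. It yields functions $q_j$ such that $\pm q_j$ are $CG$-semiconcave. Since $-e_{jk_0}\le q_j\le e_{k_0j}$, both $q_j$ and $Dq_j$ vanish at $x_0$.

The functions $\tilde d_{ij}:=e_{ij}+q_i-q_j$ are nonnegative and $CG$-semiconcave on $\R^d$, and they satisfy the triangle inequality. If $P$ is a supergradient of $\tilde d_{ij}$ at $x$, then
\[
0\le\tilde d_{ij}(x+\nu)\le\tilde d_{ij}(x)+P\cdot\nu+C|\nu|_G^2\quad\text{for all }\nu.
\]
This forces $|P\cdot\nu|\le2(C\tilde d_{ij}(x))^{1/2}|\nu|_G$. Consequently
\begin{equation}\label{ROOT}
\big|\tilde d_{ij}(x)^{1/2}-\tilde d_{ij}(y)^{1/2}\big|\le C|x-y|_G .
\end{equation}

Shrink $B$ so that $\chi=1$ on it. For $j\in J$, put $U_j:=u_j-p_j-q_j$ and $V_j:=w^\sharp_j-p_j-q_j$. On $B$ we have
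\begin{equation}\label{UV}
U_j-U_i\le\tilde d_{ij},\qquad V_j-V_i\le(1-\vartheta)\tilde d_{ij}-\vartheta\tilde d_{ji},\qquad U_j-V_j\le-\alpha|\xi-\xi_0|^2 .
\end{equation}

We now freeze the contribution of $p_j$ at $x_0$, by setting
\[
\Bc^j\varphi:=-\Lc^j\varphi+L\varphi-F_j\big(x_0,\sigma_j^\top(x)D_x\varphi+(\sigma_j^\top Dp_j)(x_0)\big)+(Lp_j-\Lc^jp_j)(x_0).
\]
We also write this as $B_j(x,\varphi,D\varphi,D^2\varphi)$, with derivatives in all $1+d$ variables. Let $\psi$ be a $C^2$ function of $x$ with $-CG\le D^2\psi(x)\le CG$. Since $p_j$ is $C^2$,
\begin{equation}\label{FREEZE}
\big|\Ac^j(\varphi+p_j+\psi)-\Bc^j\varphi\big|(\xi)\le C(h_j+\eta)+o(1),
\end{equation}
where $o(1)\to0$, uniformly in $\varphi$, as $|x-x_0|+|\psi(x)|+|D\psi(x)|\to0$. Take for $\psi$ the paraboloids which touch $q_j$ from below, and use \eqref{BENT}. After shrinking $B$ one last time, we obtain
\begin{equation}\label{VSUPER}
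\Bc^jV_j\ge\beta_j:=\frac\beta2+\frac M2h_j-C(h_j+\eta)
\end{equation}
in the viscosity sense in the interior of $B$, for $j\in J$.

\step{Step 4. Regularization.}
Equip $\R^{1+d}$ with the norm $\|(t,x)\|^2:=\eta t^2+|x|_G^2$. For $\kappa\in(0,1)$, define $\delta,\eps>0$ by
\[
\delta^2:=\kappa+\max_{l\in J,\ \xi,\zeta\in B}\Big[U_l(\xi)-V_l(\zeta)-\frac{\|\xi-\zeta\|^2}{4\kappa^2}\Big],\qquad \eps:=\delta\kappa .
\]
As $\kappa\to0$, this maximum decreases to $\max_{l,\xi}(U_l-V_l)(\xi)=0$. Hence $\delta\to0$. Put
\[
V^\kappa_l(\xi):=\min_{\zeta\in B}\Big[V_l(\zeta)+\frac{\|\xi-\zeta\|^2}{2\kappa^2}\Big],\qquad W_l:=V^\kappa_l*\varrho_\eps .
\]
Here $\varrho_\eps$ is the linear image of a fixed mollifier, with support in $\{\|\xi\|\le\eps\}$. For every direction $\nu$,
\begin{equation}\label{MOLL}
\int|\partial_\nu\varrho_\eps|\le C\|\nu\|/\eps,\qquad\int|\partial^2_{\nu\nu}\varrho_\eps|\le C\|\nu\|^2/\eps^2 .
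\end{equation}

Let $(i,\xi_\kappa)$ maximize $U_i(\xi)-W_i(\xi)$ over $J\times B$, and let $s_\kappa$ be the maximum. Evaluation at $(k_0,\xi_0)$ gives $s_\kappa\ge-\delta^2/2$. Write $N_\kappa:=\{\xi:\|\xi-\xi_\kappa\|\le\eps\}$.

\smallskip\noindent\emph{Claim. Let $l\in J$ satisfy $W_l(\xi_\kappa)\le U_l(\xi_\kappa)+C\delta^2$. Then, for every $\xi\in N_\kappa$, every minimizer $\zeta$ in the definition of $V^\kappa_l(\xi)$ satisfies $\|\zeta-\xi_\kappa\|\le C\eps$, with a larger constant $C$.}

\smallskip
Suppose first that $V_l^\kappa(\xi)\le U_l(\xi_\kappa)+C\delta^2$, and put $a=\|\xi-\zeta\|/\kappa$. The definition of $\delta$ gives
\[
\tfrac12a^2\le U_l(\xi_\kappa)-V_l(\zeta)+C\delta^2\le\tfrac14(a+\delta)^2+(C+1)\delta^2,
\]
so $a\le C\delta$. At least one $\xi\in N_\kappa$ satisfies this bound on $V^\kappa_l$, because $W_l(\xi_\kappa)$ is an average of $V^\kappa_l$ over $N_\kappa$. Using its minimizer as a competitor, we get the bound at every point of $N_\kappa$, with a larger $C$. This proves the claim.

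\smallskip
We work along a sequence $\kappa\to0$ on which $\xi_\kappa$ converges to some $\bar\xi$, and on which $i$ and the indices and paths chosen below are constant. The claim applies to $l=i$. It gives points $\zeta_\kappa\to\bar\xi$ with $V_i(\zeta_\kappa)\le W_i(\xi_\kappa)=U_i(\xi_\kappa)-s_\kappa$. By semicontinuity and the last inequality in \eqref{UV},
\begin{equation}\label{CONV}
\bar\xi=\xi_0,\qquad s_\kappa\to0,\qquad u_i(\xi_\kappa)\to u_i(\xi_0)=w_i(\xi_0).
\end{equation}

\step{Step 5. The subsolution inequality.}
Start from the index $i$. As long as some simple path from the current index is tight and irreversible at $\xi_\kappa$, move to its endpoint. No index is visited twice, because a tight loop is free and so has only reversible edges. We thus reach an index $k$ from which every simple tight path is reversible, and
\begin{equation}\label{TIGHT}
u_k(\xi_\kappa)=u_i(\xi_\kappa)+d_{ik}(x_\kappa).
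\end{equation}
By \eqref{CONV}, $w_k(\xi_0)\ge u_k(\xi_0)\ge w_i(\xi_0)+d_{ik}(x_0)$. Then \eqref{SLACK} shows that $k\in J$.

Let $\pi':i\to k$ be a cheapest simple path at $x_\kappa$. It is reversible at $x_0$. Let $\bar q$ be a paraboloid with Hessian $CG$ which touches $q_i$ from above at $x_\kappa$. By admissibility of $u$ and \eqref{TIGHT}, the function
\[
\varphi:=W_i+s_\kappa+p_i+\bar q+c_{\pi'}
\]
touches $u_k$ from above at $\xi_\kappa$. Hence there is a simple path $\pi:k\to j$, reversible at $x_\kappa$, with $\Ac^j(\varphi+c_\pi)(\xi_\kappa)\le0$. By \eqref{USC}, $\pi$ is reversible at $x_0$, so $j\in J$. We have
\[
\varphi+c_\pi=W_i+p_j+(s_\kappa+\bar q+e_{\pi'}+e_\pi).
\]
Thus \eqref{EPI} and \eqref{FREEZE} give, as $\kappa\to0$,
\begin{equation}\label{WI}
\Bc^jW_i(\xi_\kappa)\le C(h_j+\eta)+o(1).
\end{equation}

\step{Step 6. Passage from $W_i$ to $W_j$.}
In \eqref{WI}, the operator of regime $j$ acts on the function of regime $i$. We show that $W_i$ and $W_j$ are close to second order.

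Let $l$ satisfy the assumption of the claim, and let $l'\in J$ and $\xi\in N_\kappa$. Use a minimizer for $V^\kappa_l(\xi)$ as a competitor for $V^\kappa_{l'}(\xi)$. By \eqref{UV}, \eqref{ROOT} and Young's inequality,
\begin{equation}\label{TRANS}
V^\kappa_{l'}-V^\kappa_l\le\Big(1-\frac\vartheta2\Big)\tilde d_{ll'}(x_\kappa)-\frac\vartheta2\,\tilde d_{l'l}(x_\kappa)+C\eps^2\quad\text{on }N_\kappa .
\end{equation}
The same bound holds for $(W_{l'}-W_l)(\xi_\kappa)$.

The maximality of $(i,\xi_\kappa)$ and \eqref{TIGHT} give $(W_k-W_i)(\xi_\kappa)\ge\tilde d_{ik}(x_\kappa)$. Comparing with \eqref{TRANS} for $(l,l')=(i,k)$, we find $(\tilde d_{ik}+\tilde d_{ki})(x_\kappa)\le C\eps^2$. Since $\pi$ is reversible at $x_\kappa$, we also have $(\tilde d_{kj}+\tilde d_{jk})(x_\kappa)=0$. Hence
\[
(\tilde d_{ij}+\tilde d_{ji})(x_\kappa)\le C\eps^2 .
\]
At $\xi_\kappa$, it follows from \eqref{TRANS} and \eqref{UV} that $W_j\le W_i+C\eps^2$ and $U_i\le U_j+C\eps^2$. So $j$ also satisfies the assumption of the claim.

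We may now use \eqref{TRANS} for both $(i,j)$ and $(j,i)$. This gives $|V^\kappa_i-V^\kappa_j|\le C\eps^2$ on $N_\kappa$. By \eqref{MOLL}, the value and the gradient of $W_i-W_j$ at $\xi_\kappa$ tend to $0$, and
\[
|\partial^2_{\nu\nu}(W_i-W_j)(\xi_\kappa)|\le C\|\nu\|^2 .
\]
Take for $\nu$ the columns of $\sigma_j(x_\kappa)$, with zero time component. Then \eqref{WI} becomes
\begin{equation}\label{WJ}
\Bc^jW_j(\xi_\kappa)\le C(h_j+\eta)+o(1).
\end{equation}

\step{Step 7. The supersolution inequality.}
The function $V^\kappa_j$ is semiconcave. Let $\xi\in N_\kappa$ be a point where it has a second order expansion, with gradient $P$ and Hessian $A$. Let $\zeta=(s,y)$ be a corresponding minimizer. By the claim, $\zeta$ is interior to $B$ for small $\kappa$, and
\[
|y-x_\kappa|=O(\delta\kappa),\qquad |P|=O(\delta/\kappa).
\]
The constants in $O(\cdot)$ may depend on $\eta$, but not on $\kappa$ or $\xi$.

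Since $A\nu\cdot\nu\le\|\nu\|^2/\kappa^2$, the formula
\[
\tilde A\nu'\cdot\nu':=\max_\nu\Big[A\nu\cdot\nu-\frac2{\kappa^2}\|\nu-\nu'\|^2\Big]
\]
defines a quadratic form, and the maximizer $\nu$ is linear in $\nu'$. Insert this maximizer in the inequality
\[
V_j(\zeta+\nu')\ge V^\kappa_j(\xi+\nu)-\frac{\|\xi+\nu-\zeta-\nu'\|^2}{2\kappa^2}
\]
and expand. We find that $(P,\tilde A)$ belongs to the second order subjet of $V_j$ at $\zeta$. So $B_j(y,V_j(\zeta),P,\tilde A)\ge\beta_j$ by \eqref{VSUPER}.

In the definition of $\tilde A$, take for $\nu$ and $\nu'$ corresponding columns of $\sigma_j(x_\kappa)$ and $\sigma_j(y)$. Their difference is $O(\delta\kappa)$, so the second order term is changed by an error $O(\delta^2)$. The first order terms change by $O(|y-x_\kappa||P|)=O(\delta^2)$. Since also $V_j(\zeta)\le V^\kappa_j(\xi)$, we obtain
\[
B_j\big(x_\kappa,V^\kappa_j(\xi),P,A\big)\ge\beta_j-O(\delta^2).
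\]
By Alexandrov's theorem, this holds for almost every $\xi\in N_\kappa$. The function $B_j(x_\kappa,\cdot)$ is concave, and nonincreasing in the Hessian. The singular part of $D^2V^\kappa_j$ is nonpositive. Integration against $\varrho_\eps(\xi_\kappa-\cdot)$ therefore gives
\[
\Bc^jW_j(\xi_\kappa)\ge\beta_j-O(\delta^2).
\]

Combining this with \eqref{WJ} and letting $\kappa\to0$, we get
\[
\frac\beta2+\frac M2h_j\le C(h_j+\eta),
\]
where $C$ does not depend on $M$ or $\eta$. The choice $M=2C$ and $\eta=\beta/(4C)$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmComp}]
Let $L$ be a Lipschitz constant of $f$, with the supremum norm on $\R^m$. Put
\[
\Lambda:=e^{\rho(T-t)}\big((1+|x|^2)^q+1/t\big),
\]
where $2q$ exceeds the growth exponents of $u$ and $w$. For $\rho$ large, we have $-\Lc^j\Lambda-L\Lambda-L|\sigma_j^\top D_x\Lambda|\ge1$ for all $j$.

Suppose that $a:=\sup_{i,\xi}(u_i-w_i)(\xi)/\Lambda(\xi)>0$. The supremum is attained at some $\xi_0$ with $0<t_0<T$. The function $\bar w:=w+a\Lambda$ is admissible and lies above $u$, with equality for some component at $\xi_0$. It satisfies the supersolution inequalities with right side $a$.

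The function $f_j(x,y,z)+Ly_j$ is nondecreasing and $2L$-Lipschitz in $y$. Fix $s>0$ with $4Ls<a$, and let $F_j(x,z)$ be its value at $y=(\bar w_l(\xi_0)+s)_l$. By semicontinuity, there is a neighborhood $\Oc$ of $\xi_0$ on which
\[
u_l\le\bar w_l(\xi_0)+s,\qquad \bar w_l\ge\bar w_l(\xi_0)-s\qquad\text{for all }l.
\]
On $\Oc$, the function $u$ is then a subsolution for the operators $\Ac^j$, and $\Ac^j\bar w_j\ge a-4Ls>0$. Thus $\bar w$ is a barrier at $\xi_0$, which contradicts Proposition \ref{PropLocal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Condition \eqref{NN} holds by Theorem \ref{ThmExist}. By Lemma \ref{LemSuper}, Proposition \ref{PropSub} and Theorem \ref{ThmComp}, the usc envelope of $v$ is at most $v$. So $v$ is continuous and is a solution. Uniqueness follows from Theorem \ref{ThmComp}, and the convergence from Dini's theorem.
\end{proof}

\begin{Remark}
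If $g$ is admissible, then $\hat g=g$ and $Y_s=v_{I_s}(s,X_s)$ on the whole of $[t,T]$, with $v$ continuous. This is the property from which Elie and Kharroubi (2010, Section 2) derive the strong convergence of the penalized BSDEs and their Skorokhod condition.
\end{Remark}

\subsection{Sharpness of the regularity assumption}\label{SecEx}

In both examples $m=d=2$ and $f=0$. We compute $v$ by means of Remark \ref{RemSwitch}.

\begin{Example}[Signed costs of class $C^{1,1}$]\label{ExSigned}
In both regimes, let $X^1$ be a Brownian motion and let $X^2$ be constant. Take $\chi\in C_c^\infty((3/4,3/2))$ with $\chi(1)=1$, and numbers $0\le a_n\le n$. Put
\[
p(x):=\sum_{n\ge1}a_n4^{-n}\chi(2^nx_2)\sin(2^nx_1),\qquad c_{12}=-p,\quad c_{21}=p,\quad g_1=0,\quad g_2=-p.
\]
The terms of the series have disjoint supports. The derivatives of order $k$ of the $n$-th term are $O(a_n2^{(k-2)n})$.

Start in regime 1. Each stay in regime 2 earns the value of $p(X)$ at its beginning minus the value at its end. By It\^o's formula, the expected payoff is
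\[
-\tfrac12\,\E\int_t^T\mathbf 1_{\{I_s=2\}}\,\partial^2_{x_1x_1}p(X_s)\,ds.
\]
Its supremum is approached by switching on fine time grids. So the value is $0$ at $x=(0,0)$, while at $x=(0,2^{-n})$ it is
\[
\frac{a_n}2\int_0^{T-t}\E\big[(\sin2^nW^1_s)^+\big]ds=a_n\Big(\frac{T-t}{2\pi}+o(1)\Big).
\]
Three choices of $(a_n)$ are of interest.
\begin{itemize}
\setlength\itemsep{0pt}
\item If $a_n=1$, the costs are $C^{1,1}$ and (H1) holds, but $v$ is discontinuous. So $C^2$ cannot be replaced by $C^{1,1}$ in (H2).
\item If $a_n\to0$, the costs are $C^2$ with bounded derivatives. The convergence of $a_n$ can be arbitrarily slow, so no fixed modulus of continuity can be asserted in Theorem \ref{ThmMain}.
\item If $a_n=n$, the costs are $C^{1,\alpha}$ for every $\alpha<1$ and satisfy \eqref{NN}. The value is not locally bounded, so (H1) fails.
\end{itemize}
\end{Example}

\begin{Example}[Nonnegative Lipschitz costs]
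Let $\sigma=0$, $b_1=(1,0)$ and $b_2=(-1,0)$. Take
\[
g_1=g_2=-|x_1|,\qquad c_{12}=c_{21}=(|x_1|-|x_2|)^+ .
\]
Assumption (H1) holds by Theorem \ref{ThmExist}. Starting from $(0,\eps)$, one can keep $|X^1|\le\eps$ by finitely many free switches. Hence $v_i(t,0,\eps)\ge-\eps$.

Starting from $(0,0)$, a switch at time $\tau$ costs $|X^1_\tau|$. The path of $X^1$ has length $T-t$, and this length is at most $2\sum_\tau|X^1_\tau|+|X^1_T|$. Hence $v_i(t,0,0)\le-(T-t)/2$, and $v$ is discontinuous.
\end{Example}

For nonnegative costs, we do not know the exact threshold between Lipschitz and $C^2$ regularity.

\section{Stability and numerical approximation}

The comparison principle makes the method of Barles and Souganidis (1991) available when there are free loops. Let $\Cc_K$ be the set of $C^2$ costs which satisfy \eqref{NN} and $|c_{ij}(0)|+|Dc_{ij}|+|D^2c_{ij}|\le K$. For $c\in\Cc_K$, let $v[c]$ be the solution given by Theorems \ref{ThmExist} and \ref{ThmMain}.

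When $f_i=f_i(x)$, we also consider the following scheme. Let $\Delta$ be a bounded, centered random vector with identity covariance. On a time grid of step $h$ ending at $T$, put $V^h(T,\cdot)=\hat g$ and
\begin{equation}\label{SCH}
V^h_k(t,x):=\max_j\Big\{\E\,V^h_j\big(t+h,\,x+hb_j(x)+\sqrt h\,\sigma_j(x)\Delta\big)+hf_j(x)-d_{kj}(x)\Big\}.
\end{equation}
The scheme does not require locating the free loops.

\begin{Theorem}\label{ThmNum}
Assume {\rm(H0)} and let $c\in\Cc_K$.
\begin{itemize}
\item[\rm(i)] If $c^n\in\Cc_K$ and $c^n\to c$ in $C^2_{\rm loc}$, then $v[c^n]\to v[c]$ locally uniformly on $[0,T]\times\R^d$.
\item[\rm(ii)] If $f_i=f_i(x)$, then $V^h-v[c]\to0$ as $h\to0$, uniformly on bounded sets of points $(t,x)$ with $t$ on the grid.
\end{itemize}
\end{Theorem}

\begin{proof}
The approximating functions are continuous in $x$ and admissible for their own costs. For \eqref{SCH}, admissibility follows from the triangle inequality. Let $\overline u$ and $\underline u$ be their upper and lower half-relaxed limits.

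\step{Step 1. Growth and terminal value.}
Fix $k$, $x_0$ and $\eps>0$. For any costs in $\Cc_K$, put
\[
\psi_j(t,x):=\hat g_k(x_0)+d_{kj}(x)+\eps+\frac C\eps|x-x_0|^2+\big(e^{\rho(T-t)}-1\big)(1+|x|^2).
\]
This function is admissible. Since $\hat g$ is Lipschitz and admissible, $\psi(T,\cdot)\ge\hat g$ for $C$ large. The functions $d_{kj}$ are Lipschitz and semiconcave, uniformly over $\Cc_K$. So for $\rho$ large, depending only on $\eps$, $x_0$, $K$ and the other data, $\psi$ is a supersolution. In case (ii) it also satisfies, for $h\le1$,
\[
\E\,\psi_j\big(t+h,x+hb_j+\sqrt h\,\sigma_j\Delta\big)+hf_j(x)\le\psi_j(t,x).
\]
The approximations thus lie below the corresponding $\psi$. This follows from Theorem \ref{ThmComp} in case (i), and from backward induction in case (ii).

A lower bound is given by \eqref{LOW} in case (i). In case (ii), the strategy which never switches gives $V^h_j\ge g_j-C(1+|x|)\sqrt{T-t}$. Hence $\overline u$ and $\underline u$ are admissible, have polynomial growth, and equal $\hat g$ at time $T$.

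\step{Step 2. Viscosity inequalities.}
The function $\underline u$ is a supersolution by the usual stability argument. For the scheme, one takes $j=k$ in \eqref{SCH}.

Now let $\varphi$ touch $\overline u_k$ strictly from above at $\xi$. Along a subsequence, take local maximum points $\xi_n\to\xi$ of the $k$-th component of the approximation minus $\varphi$, at which this component converges to $\overline u_k(\xi)$.

In case (i), Proposition \ref{PropSub} gives a simple path $\pi:k\to j$ which is tight for $v[c^n]$ at $\xi_n$ and satisfies \eqref{SUB} with $c^n_\pi$.

In case (ii), let $j$ attain the maximum in \eqref{SCH} at $\xi_n$, and let $\pi:k\to j$ be a cheapest simple path at $x_n$. Then $\pi$ is tight for $V^h$ at $\xi_n$. Insert the bound $V^h_j\le V^h_k+c_\pi$ in \eqref{SCH} and use the maximality of $\xi_n$. This gives
\[
(\varphi+c_\pi)(\xi_n)\le\E\,(\varphi+c_\pi)\big(t_n+h,\,x_n+hb_j(x_n)+\sqrt h\,\sigma_j(x_n)\Delta\big)+hf_j(x_n).
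\]

In both cases we may assume that $\pi$ does not depend on $n$. In the limit, $\pi$ is tight for $\overline u$ at $\xi$, the $j$-th components at $\xi_n$ converge to $\overline u_j(\xi)$, and \eqref{SUB} holds. So $\overline u$ is a subsolution. Theorem \ref{ThmComp} now gives $\overline u\le v[c]\le\underline u$.
\end{proof}

For constant positive costs tending to zero, part (i) is the classical approximation of the HJB equation by switching systems, which goes back to Evans and Friedman (1979). Theorem \ref{ThmNum} also covers limits in which only some loops become free, and only on part of the state space.

\end{document}
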